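\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Tanh Wirtinger Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real phase retrieval asks for a vector $\bx\in\R^n$ given the $m$ numbers
$y_i=|\ba_i^T\bx|^2$. For Gaussian measurement vectors, the main theorem of
Luo and Zhang states that a step of their tanh Wirtinger flow contracts the
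error on a large explicit region, which reaches relative error $1$, once
$m/n$ exceeds a constant. Their proof combines dyadic decompositions, a
computer evaluation on a grid, and generic chaining. In this paper we give a
short proof, on the same region, that can be checked by hand. We bound the
curvature contributed by one measurement from below by two steps minus a
triangle. Its mean is then controlled by angles in a plane, and its
concentration follows from the Vapnik--Chervonenkis inequality for
half-spaces. The conclusion holds for all signals simultaneously.
\end{abstract}

\section{Introduction}

Phase retrieval is the recovery of a signal from intensities, a task that
arises in crystallography and optical imaging. In the standard random model
one observes
\[
y_i=|\langle\ba_i,\bx\rangle|^2,\qquad i=1,\dots,m,
\]
with independent Gaussian vectors $\ba_i$. Algorithms with guarantees come in
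two families. Convex methods include PhaseLift \cite{CSV} and the anchored
relaxation of \cite{BR}. Nonconvex methods refine an initial guess by
gradient steps. They include Wirtinger flow \cite{CLS}, its truncated version
\cite{CC}, which needs only $O(n)$ measurements, and several amplitude flows
\cite{WGE,WGSC,ZZLC}. Luo and Zhang \cite{LZ} added to the second family a
method called TanhWFQ, which softens the estimated sign of each measurement
by a hyperbolic tangent.

Their main theorem gives contraction on an unusually large region. For
comparison, the analysis in \cite{WGE} works within relative error $1/10$,
while the region of \cite{LZ} contains points of relative error $1$. At such
points a substantial fraction of the estimated signs can be wrong, so the
constants matter. Luo and Zhang derive a joint density, bound the expected
curvature by four dyadic series, and evaluate truncations of these series on
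a grid in Mathematica. They then differentiate the summand twice and apply
generic chaining on each sphere around $\bx$. We know of no other proof of
their theorem.

This paper makes three contributions. 1) We find an elementary lower bound for
the curvature whose mean can be estimated by plane geometry, so no series or
numerical integration is needed. 2) Since this bound is made of indicators of
intervals, its concentration comes down to counting half-spaces, with no
Lipschitz estimates or chaining. 3) One event of high probability serves all
signals and all sizes of the error.

Several ingredients come from earlier work. The division into a curvature
bound and a smoothness bound follows the regularity condition of \cite{CLS}.
The ratio $\ba_i^T\bx/\ba_i^T(\bx-\bz)$ and the function $f$ below are from
\cite{LZ}. The closest work in method is that of Tan and Vershynin \cite{TV}
on the randomized Kaczmarz algorithm. They compute second moments on wedges in
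polar coordinates, and control empirical wedges by Vapnik--Chervonenkis (VC)
theory and chaining. Integrating a VC bound over level sets is a device of
Koltchinskii and Mendelson \cite{KM}. Our concentration lemma is a variant of
the weight distribution condition of Hand and Voroninski \cite{HV}, which
Daskalakis, Rohatgi and Zampetakis \cite{DRZ} established with $O(n)$ rows by
another method. We prove the lemma directly. The only results we import are
the textbook VC bounds and the norm bound for a Gaussian matrix, stated in
Appendix \ref{app:conc}.

Section \ref{sec:flow} recalls the flow and rewrites its gradient. Section
\ref{sec:conv} states the curvature and smoothness bounds and deduces the main
theorem, and Section \ref{sec:end} concludes. The two bounds are proved in the
appendices.

\section{Tanh Wirtinger Flow}\label{sec:flow}

The signal is $\bx\in\R^n\setminus\{\boldsymbol 0\}$, the current estimate is
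$\bz$, and the error is $\bh=\bx-\bz$. The matrix $\bA\in\R^{m\times n}$ has
independent rows $\ba_i^T$ with
$\ba_i\sim\mathcal N(\boldsymbol 0,\boldsymbol I)$. We write $\I$ for an
indicator, $\angle(\bp,\bq)\in[0,\pi]$ for the angle between nonzero vectors,
and
\[
\dist(\bz,\bx)=\min\|\bz\pm\bx\|,\qquad
\rho=\frac{\|\bh\|}{\|\bx\|},\qquad \theta=\angle(\bh,\bx).
\]

A TanhWFQ step replaces $\bz$ by $\bz-\frac{\mu}{m}\nabla l(\bz)$, where
\begin{equation}\label{eq:def}
\frac{1}{2m}\nabla l(\bz)=\frac1m\sum_{i=1}^m
\Big(\ba_i^T\bz-\sqrt{y_i}\,
\tanh\frac{\sqrt{y_i}\,\ba_i^T\bz}{(\sqrt{y_i}-|\ba_i^T\bz|)^2}\Big)\ba_i .
\end{equation}
A summand whose denominator vanishes takes its limiting value, which is zero.
In particular $\bz=\bx$ is a fixed point, and we assume
$\bh\ne\boldsymbol 0$ from now on.

Put $t_i=\ba_i^T\bh$. Indices with $t_i=0$ contribute nothing to
\eqref{eq:def} and are omitted from the sums below. For the others put
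$u_i=\ba_i^T\bx/t_i$, so that $\ba_i^T\bx=u_it_i$ and
$\ba_i^T\bz=(u_i-1)t_i$. Since $\tanh$ is odd, substitution gives
\begin{equation}\label{eq:grad}
-\frac{1}{2m}\nabla l(\bz)=\frac1m\sum_i\big(1-f(u_i)\big)\,t_i\,\ba_i,
\qquad
f(u)=u\Big(1-\tanh\frac{u(u-1)}{(|u|-|u-1|)^2}\Big),
\end{equation}
with $f(1/2)=1$. Equivalently,
\begin{equation}\label{eq:f}
f(u)=\begin{cases}
\dfrac{2u}{1+e^{2u(u-1)}}, & u\notin[0,1],\\[3mm]
u\Big(1+\tanh\dfrac{u(1-u)}{(2u-1)^2}\Big), & u\in[0,1].
\end{cases}
\end{equation}

\section{Convergence Analysis of the TanhWFQ method}\label{sec:conv}

The region considered in \cite{LZ} is
\begin{equation}\label{eq:region}
\rho\le1\qquad\text{and}\qquad(\cos\theta,\rho)\notin[0.6,1]\times[0.6,1].
\end{equation}
Contraction on this region rests on two estimates. The first is the curvature
bound, which says that the step points toward the signal.

\begin{proposition}\label{prop:curv}
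There are universal constants $c_0,c>0$ such that, if $m\ge c_0n$, the
following holds with probability at least $1-9e^{-cm}$. We have
$\|\bA\|^2\le\frac32m$, and for all $\bx,\bz$ satisfying \eqref{eq:region},
\[
-\Big\langle\bh,\frac1{2m}\nabla l(\bz)\Big\rangle\ge\frac1{200}\|\bh\|^2 .
\]
\end{proposition}

The second is the smoothness bound, which is deterministic.

\begin{proposition}\label{prop:smooth}
For every matrix $\bA$ and all $\bx,\bz$,
\[
\Big\|\frac1{2m}\nabla l(\bz)\Big\|\le\frac{2\|\bA\|^2}{m}\,\|\bh\| .
\]
\end{proposition}

Appendices \ref{app:curv} and \ref{app:smooth} contain the proofs. The idea
behind Proposition \ref{prop:curv} is to compare a gain with a loss.
Measurement $i$ contributes $(1-f(u_i))t_i^2$ to the curvature. This can be
negative only when $1/2<u_i<1$, and there $f-1$ lies under a triangle of area
$1/8$. Under the weight $t_i^2/\|\bh\|^2$, the ratio $u_i$ has density at most
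$3/\pi$ on that interval, so the mean loss is at most $3/(8\pi)$. The
measurements with $u_i<0$ or $u_i>5/3$ give a mean gain of at least
$2/(5\pi)$, which is larger.

The two propositions yield the main theorem of \cite{LZ}.

\begin{theorem}\label{thm:main}
There are universal constants $c_0,c>0$ such that, if $m\ge c_0n$, then with
probability at least $1-9e^{-cm}$,
\[
\dist^2\Big(\bz-\frac{\mu}{m}\nabla l(\bz),\,\bx\Big)
\le\Big(1-\frac{\mu}{100}\Big)\dist^2(\bz,\bx)
\]
for all $\bx,\bz$ satisfying \eqref{eq:region} and all $0<\mu\le1/3600$.
\end{theorem}

\begin{proof}
Since $\|\bx+\bz\|=\|2\bx-\bh\|\ge\|\bx\|\ge\|\bh\|$, we have
$\dist(\bz,\bx)=\|\bh\|$. On the event of Proposition \ref{prop:curv},
Proposition \ref{prop:smooth} gives $\|\frac1{2m}\nabla l(\bz)\|\le3\|\bh\|$.
The squared distance after the step is therefore at most
\[
\Big\|\bh+\frac{\mu}{m}\nabla l(\bz)\Big\|^2
\le\Big(1-\frac{4\mu}{200}+36\mu^2\Big)\|\bh\|^2
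\le\Big(1-\frac{\mu}{100}\Big)\|\bh\|^2 .\qedhere
\]
\end{proof}

In \cite{LZ} the signal is fixed in advance and the constants are unspecified.
The assumption that $m/n$ is large appears there in the discussion preceding
the theorem. Some such assumption is necessary: if $m<n$, the gradient
vanishes whenever $\bh\in\ker\bA$.

\subsection{Initialization}

The ball $\|\bz-\bx\|<0.6\|\bx\|$ lies in the region \eqref{eq:region}, and
the last display shows that the step maps it into itself. Hence, from any
$\bz_0$ in this ball, the iterates satisfy
$\|\bz_k-\bx\|^2\le(1-\mu/100)^k\|\bz_0-\bx\|^2$. The point $\bz_0$ may depend
on the measurements. The spectral methods of \cite{CC,LZ} supply such a point,
up to sign, from $O(n)$ measurements. Their guarantees are separate results
and play no part in Theorem \ref{thm:main}.

\section{Concluding Remarks}\label{sec:end}

We have proved the contraction theorem for TanhWFQ on its whole region, and
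uniformly in the signal. The hyperbolic tangent enters only through the two
scalar inequalities of Lemma \ref{lem:point}, so the proof applies to every
flow of the form \eqref{eq:grad} whose function $f$ satisfies them. We chose
the constants for ease of checking. The computation in \cite{LZ} indicates
that the curvature constant $1/200$ can be raised to about $0.2$. Like the
original theorem, ours concerns the plain gradient step with noiseless data,
and does not cover the accelerated or reweighted variants.

\appendix

\section{Proof of Proposition \ref{prop:curv}: the local curvature condition}
\label{app:curv}

Given $\bx$ and $\bh\ne\boldsymbol 0$, define the weighted empirical
distribution of the ratios, and its population version, by
\[
\nu_m(E)=\frac1m\sum_i\frac{t_i^2}{\|\bh\|^2}\,\I(u_i\in E),\qquad
\nu(E)=\mathbb E\Big[\frac{(\ba^T\bh)^2}{\|\bh\|^2}\,
\I\Big(\frac{\ba^T\bx}{\ba^T\bh}\in E\Big)\Big],
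\]
where $E\subset\R$ and $\ba\sim\mathcal N(\boldsymbol 0,\boldsymbol I)$. Then
$\nu(\R)=1$, and \eqref{eq:grad} gives
\begin{equation}\label{eq:curv}
-\Big\langle\bh,\frac1{2m}\nabla l(\bz)\Big\rangle
=\|\bh\|^2\int(1-f)\,d\nu_m .
\end{equation}
We need one lemma about $f$, one about $\nu$, and one about $\nu_m-\nu$.

\begin{lemma}\label{lem:point}
Let $\Lambda(u)=\max\{0,\frac12-2|u-\frac34|\}$. For every $u\in\R$,
\[
|1-f(u)|\le2\qquad\text{and}\qquad
1-f(u)\ge\I(u<0)+\tfrac23\,\I(u>\tfrac53)-\Lambda(u).
\]
\end{lemma}

\begin{lemma}\label{lem:mean}
Under \eqref{eq:region}, for all $\frac12\le b<d\le1$,
\[
\nu(-\infty,0)+\tfrac23\,\nu(\tfrac53,\infty)\ge\frac{2}{5\pi}
\qquad\text{and}\qquad \nu(b,d)\le\frac3\pi(d-b).
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
For every $\epsilon\in(0,1)$ there are $c_0,c>0$ such that, if $m\ge c_0n$,
then with probability at least $1-9e^{-cm}$,
\[
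\|\bA\|^2\le(1+\epsilon)m\qquad\text{and}\qquad|\nu_m(I)-\nu(I)|\le2\epsilon
\]
for all $\bx$, all $\bh\ne\boldsymbol 0$ and all open intervals $I$, bounded
or not.
\end{lemma}

To deduce Proposition \ref{prop:curv}, take $\epsilon=1/2000$. For
$0<s\le\frac12$ let $I_s\subset[\frac12,1]$ be the open interval with center
$\frac34$ and length $s$. Then $\Lambda(u)=\int_0^{1/2}\I(u\in I_s)\,ds$, and
the three lemmas give
\begin{align*}
\int(1-f)\,d\nu_m
&\ge\nu_m(-\infty,0)+\tfrac23\,\nu_m(\tfrac53,\infty)
  -\int_0^{1/2}\nu_m(I_s)\,ds\\
&\ge\frac2{5\pi}-\int_0^{1/2}\frac{3s}{\pi}\,ds-5\epsilon
 =\frac1{40\pi}-\frac1{400}>\frac1{200}.
\end{align*}
By \eqref{eq:curv}, this is the required bound. It remains to prove the
lemmas.

\subsection{Proof of the pointwise bound (Lemma \ref{lem:point})}

Let $u\notin[0,1]$, so that $\Lambda(u)=0$. By \eqref{eq:f} and $e^y\ge1+y$,
\[
|f(u)|\le\frac{|u|}{u^2-u+1}\le1 .
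\]
If $u<0$, then $f(u)<0$. If $u\ge\frac53$, then $f(u)\le\frac13$, that is,
$1+e^{2u(u-1)}\ge6u$. Indeed, this holds at $u=\frac53$ because
$\log3<\frac{10}9$, and from there on the left side has derivative greater
than $6$. Both claims follow for $u\notin[0,1]$.

Let $u\in[0,1]$. Then $0\le f(u)\le2u$, which gives the first claim. The
second reads $f\le1+\Lambda$. For $u\le\frac34$ it follows from
$2u\le1+\Lambda(u)$. For $u\ge\frac34$, the inequality $\tanh y\le y$ for
$y\ge0$ gives
\[
f(u)\le u+\Big(\frac{u}{2u-1}\Big)^2(1-u)\le u+\frac94(1-u)
\le1+2(1-u)=1+\Lambda(u).
\]
This proves the lemma.\qed

\subsection{Proof of the expectation bounds (Lemma \ref{lem:mean})}

Only the projection of $\ba$ onto a plane containing $\bx$ and $\bh$ matters
(if $n=1$, add an unused coordinate). For nonzero $\bp,\bq$ in this plane, the
wedge
\[
W(\bp,\bq)=\{\ba:(\ba^T\bp)(\ba^T\bq)<0\}
\]
consists of two opposite sectors of opening $\angle(\bp,\bq)$, bounded by the
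lines $\bp^\perp$ and $\bq^\perp$. The ratio $\ba^T\bx/\ba^T\bh$ lies in
$(-\infty,0)$, $(\frac53,\infty)$ or $(b,d)$ exactly when $\ba$ lies,
respectively, in
\[
W(\bh,\bx),\qquad W(\bh,\tfrac53\bh-\bx)\qquad\text{or}\qquad
W(\bx-b\bh,\bx-d\bh).
\]

Give $\ba$ polar coordinates $(r,\phi)$, with $\phi$ measured from
$\bh^\perp$. Then $(\ba^T\bh)^2/\|\bh\|^2=r^2\sin^2\phi$, where
$\mathbb Er^2=2$ and $\phi$ is uniform and independent of $r$. So the weight of
a wedge is $\frac2\pi\int\sin^2\phi\,d\phi$, taken over one of its two
sectors. In terms of the increasing function
$H(\gamma)=2\int_0^\gamma\sin^2\phi\,d\phi=\gamma-\sin\gamma\cos\gamma$, we
obtain
\begin{gather}
\pi\,\nu(-\infty,0)=H(\theta),\qquad
\pi\,\nu(\tfrac53,\infty)=H\big(\angle(\bh,\tfrac53\bh-\bx)\big),
\label{eq:gain}\\
\pi\,\nu(b,d)\le2\,\angle(\bx-b\bh,\bx-d\bh).\label{eq:loss}
\end{gather}
We now check, on each of the two parts of the region \eqref{eq:region}, the
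first claim of the lemma together with
\begin{equation}\label{eq:far}
\|\bx-u\bh\|\ge\tfrac23\|\bh\|\qquad(0\le u\le1).
\end{equation}

\emph{Case 1: $\cos\theta<\frac35$.} Since $\cos0.88\ge1-0.88^2/2>\frac35$,
\[
H(\theta)\ge\arccos\tfrac35-\tfrac{12}{25}>0.88-0.48=\tfrac25 .
\]
The distance from $\bx$ to the ray through $\bh$ is
$\|\bx\|\sin\min(\theta,\frac\pi2)\ge\frac45\|\bx\|\ge\frac45\|\bh\|$, which
gives \eqref{eq:far}.

\emph{Case 2: $\cos\theta\ge\frac35$.} Now $\theta<\frac\pi3$, and
\eqref{eq:region} forces $\|\bx\|>\frac53\|\bh\|$. The triangle inequality
gives \eqref{eq:far}. In the triangle with vertices $\boldsymbol 0$,
$\frac53\bh$ and $\bx$, the angle at $\boldsymbol 0$ is $\theta$ and the angle
at $\frac53\bh$ is $\gamma=\angle(\bh,\frac53\bh-\bx)$. The latter is at least
the angle at $\bx$, because it faces the longer side. Thus
$\gamma\ge(\pi-\theta)/2>\frac\pi3$ (if $\theta=0$, then $\gamma=\pi$), and
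\[
\tfrac23H(\gamma)\ge\tfrac23\Big(\frac\pi3-\frac{\sqrt3}4\Big)
>\tfrac23\cdot\tfrac35=\tfrac25 .
\]

By \eqref{eq:gain}, the first claim holds in both cases. For the second, let
$u$ run from $b$ to $d$. The point $\bx-u\bh$ moves at speed $\|\bh\|$, so by
\eqref{eq:far} its direction turns at rate at most $\frac32$. The angle in
\eqref{eq:loss} is therefore at most $\frac32(d-b)$.\qed

\subsection{Proof of the concentration property (Lemma \ref{lem:conc})}
\label{app:conc}

Let $P$ be the standard Gaussian measure on $\R^n$ and $P_m$ the empirical
measure of $\ba_1,\dots,\ba_m$. We use two classical facts.
\begin{itemize}
\item[(i)] (VC bounds; \cite[Theorem 12.5 and Chapter 13]{DGL}.) If a class
$\mathcal S$ of sets cuts out at most $N$ subsets from any $m$ points, then
for $\delta>0$,
\[
\mathbb P\Big(\sup_{S\in\mathcal S}|P_m(S)-P(S)|>\delta\Big)
\le8Ne^{-m\delta^2/32}.
\]
For the open affine half-spaces of $\R^n$ and $m\ge n+1$, one may take
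$N=(\frac{em}{n+1})^{n+1}$.
\item[(ii)] (Gaussian norm bound; \cite[Theorem II.13]{DS}.) For $s>0$,
$\mathbb P(\|\bA\|>\sqrt m+\sqrt n+s)\le e^{-s^2/2}$.
\end{itemize}

Let $\mathcal S$ consist of all Boolean combinations of six open half-spaces,
and let $\delta=\epsilon^2/12$. There are $2^{64}$ Boolean functions of six
bits, so we may take $N=2^{64}(\frac{em}{n+1})^{6(n+1)}$. This is at most
$e^{m\delta^2/64}$ once $m/n$ exceeds a constant depending on $\epsilon$.
Apply (i), and apply (ii) with $s=\epsilon\sqrt m/6$, taking $m/n$ large
enough that also $\sqrt n\le s$. With probability at least $1-9e^{-cm}$,
\[
\sup_{S\in\mathcal S}|P_m(S)-P(S)|\le\delta\qquad\text{and}\qquad
\|\bA\|^2\le(1+\epsilon)m .
\]

On this event take any $\bx$, $\bh$ and $I$. Scaling $\bx$ and $\bh$ together,
we may assume $\|\bh\|=1$. Let $E$ be $I$ or its complement, and for
$\lambda>0$ put
\[
S_\lambda=\{\ba:(\ba^T\bh)^2>\lambda,\ \ba^T\bx/\ba^T\bh\in E\}.
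\]
Membership in $S_\lambda$ is decided by the inequalities
$\pm\ba^T\bh>\sqrt\lambda$ and $\pm\ba^T(\bx-b\bh)>0$, where $b$ ranges over
the finite endpoints of $I$. Hence $S_\lambda\in\mathcal S$. Also
$P(S_\lambda)\le3/\lambda^2$ by Markov's inequality, since
$\mathbb E(\ba^T\bh)^4=3$. With $K=6/\epsilon$,
\[
\nu_m(E)=\int_0^\infty P_m(S_\lambda)\,d\lambda
\ge\int_0^K\big(P(S_\lambda)-\delta\big)\,d\lambda
\ge\nu(E)-\frac3K-K\delta=\nu(E)-\epsilon .
\]
The choice $E=I$ gives the lower bound on $\nu_m(I)$. Since
$\nu_m(\R)=\|\bA\bh\|^2/m\le1+\epsilon$, the choice $E=\R\setminus I$ gives
the upper bound:
\[
\nu_m(I)\le1+\epsilon-\big(1-\nu(I)-\epsilon\big)=\nu(I)+2\epsilon .
\]
This proves the lemma, and with it Proposition \ref{prop:curv}.\qed

\section{Proof of Proposition \ref{prop:smooth}: the local smoothness
condition}\label{app:smooth}

By \eqref{eq:grad}, $-\frac1{2m}\nabla l(\bz)=\frac1m\bA^T\bv$, where
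$v_i=(1-f(u_i))t_i$ if $t_i\ne0$ and $v_i=0$ otherwise. Lemma \ref{lem:point}
gives $|v_i|\le2|t_i|$, so $\|\bv\|\le2\|\bA\bh\|$. Therefore
$\|\frac1m\bA^T\bv\|\le\frac2m\|\bA\|^2\|\bh\|$.\qed

\end{document}
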